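# Short Proofs for Learning Fast-Mixing Policies from One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy computed from data can be trusted only if the data determine the environment accurately enough. Corso, Mussi, and Metelli (2026) bound the trajectory length needed for this purpose in *fast-mixing steady-state* (FMSS) control. The usual proofs of such bounds have two stages: they show that every state-action pair is visited often, and then that the samples collected there concentrate. In this paper, we prove their sample complexity theorem without estimating any visit count. One exponential weight is at least $1$ whenever an estimate is inaccurate, and its mean decays geometrically. The only concentration tools are Hoeffding's lemma for a single bounded variable and Markov's inequality. The resulting bound is explicit and stronger than the original. We also give a short, independent proof of their error propagation bound for the *second-largest singular value* (SLSV).

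## 1. Introduction

Steering a *Markov decision process* (MDP) quickly to a prescribed distribution requires knowledge of its transition model. Corso et al. (2026) estimate this model from one trajectory and then minimize the SLSV of the induced *Markov chain* (MC). Their main result (Theorem 5.1) bounds the trajectory length needed for an accurate estimate. A companion result (Theorem 5.4) converts the estimation error into a loss in SLSV.

The difficulty is that the number of samples available for a state-action pair is random and depends on the samples themselves. The standard remedy is to control that number separately. Corso et al. (2026) intersect three good events, using a Chernoff bound for MCs (Chung et al., 2012) and a time-uniform bound on the KL divergence. They then apply Pinsker's inequality and solve an implicit inequality for the trajectory length.

Related work uses the same two stages. Wolfer & Kontorovich (2021) represent the MC by an array of independent variables (Billingsley, 1961), apply McDiarmid's inequality for each value of the count, and control the count through Paulin (2015). Banerjee et al. (2022) extend this scheme to controlled chains. Chan et al. (2021) and Lee et al. (2026, Lemma 2.3) also reduce to independent samples, and control the counts through cover times.

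Here, the first stage is replaced by a lower bound on the probability of a *single* visit. The weight we use is the classical exponential supermartingale for ratios (de la Peña, 1999; Bercu & Touati, 2008). The observation that shortens the proof is that this weight *equals $1$ until the first visit*. A chance of one visit therefore already makes its mean contract by a known factor.

Closest in spirit is the work of Bensimon et al. (2026), who avoid visit counts by taking powers of a substochastic matrix. They study a rounded estimator under a Rényi loss, with a union bound over a grid of models.

**Original Contributions.** After recalling the problem in Section 3, we establish the following results.

- In Section 4.1, we obtain Theorem 5.1 of Corso et al. (2026) from one short lemma and a union bound. An optional averaging step removes the factor $\ln(1/\delta)+|\mathcal S|$ from their bound altogether.
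- In Section 4.2, we obtain their Theorem 5.4 by applying one continuity estimate twice. The dependence on the target distribution improves from a square root to a linear one.

The proofs are in Appendices A, B, and C. Appendices A.1 and A.2 contain the entire proof of the main theorem.

## 2. Preliminaries

**Notation.** We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $\eta_{\min}$ for the smallest entry of a vector $\boldsymbol\eta$. For matrices, $\|\cdot\|_2\le\|\cdot\|_F$ are the spectral and Frobenius norms. Two distributions are always within Euclidean distance $\sqrt2$.

**Markov Decision Processes.** An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, an arbitrary initial distribution, and a transition model $\mathbf P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ with rows $\mathbf p(\cdot|s,a)$. We take $|\mathcal S|\ge2$, since otherwise there is nothing to estimate. A stationary randomized policy $\boldsymbol\pi$ induces the MC with matrix $\mathbf P^{\boldsymbol\pi}$, whose entries are $\sum_a\pi(a|s)p(s'|s,a)$.

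**Assumption 2.1** (Ergodic MDP). *Every deterministic policy, and hence every randomized one, induces an irreducible and aperiodic MC.*

**Markov Chains.** Let $\boldsymbol\eta^{\boldsymbol\pi}>0$ be the steady-state distribution of $\mathbf P^{\boldsymbol\pi}$. The *mixing time* is the least $t$ such that every row of $(\mathbf P^{\boldsymbol\pi})^t$ is within total variation $1/8$ of $\boldsymbol\eta^{\boldsymbol\pi}$. The SLSV and the fundamental matrix are

$$
\sigma_2(\mathbf P^{\boldsymbol\pi}):=\big\|\mathbf P^{\boldsymbol\pi}\big(\mathbf I-\mathbf 1(\boldsymbol\eta^{\boldsymbol\pi})^\top\big)\big\|_{\ell^2(\boldsymbol\eta^{\boldsymbol\pi})},
\qquad
\mathbf Z^{\boldsymbol\pi}:=\big(\mathbf I-\mathbf P^{\boldsymbol\pi}+\mathbf 1(\boldsymbol\eta^{\boldsymbol\pi})^\top\big)^{-1}.
$$

**Hoeffding's Lemma.** If $X$ takes values in $[-1,1]$, then $\mathbb E\,e^{u(X-\mathbb EX)}\le e^{u^2/2}$ for every $u\in\mathbb R$ (Hoeffding, 1963).

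## 3. Problem Formulation

A distribution $\boldsymbol\eta$ is *realizable* in $\mathbf P$ if $\boldsymbol\eta=\boldsymbol\eta^{\boldsymbol\pi}$ for some policy. For such a distribution, the problem FMSS$(\boldsymbol\eta,\mathbf P)$ is

$$
\underset{\boldsymbol\pi}{\text{minimize}}\quad\sigma_2(\mathbf P^{\boldsymbol\pi})
\qquad\text{subject to}\quad\boldsymbol\eta=(\mathbf P^{\boldsymbol\pi})^\top\boldsymbol\eta .
$$

A general target $\overline{\boldsymbol\eta}$ is first replaced by a closest realizable distribution. This projection step is denoted by PROJ$(\overline{\boldsymbol\eta},\mathbf P)$.

The learner observes a trajectory $(S_t,A_t,S_{t+1})_{0\le t<T}$ generated by a behavioral policy $\boldsymbol\pi^b$. This policy has steady-state distribution $\boldsymbol\eta^b$ and mixing time $t^b_{\rm mix}$.

**Assumption 3.1** (Full exploration). *There is $\xi>0$ such that $\pi^b(a|s)\ge\xi$ for all $(s,a)$.*

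Let $N(s,a)$ and $N(s,a,s')$ count the visits and transitions in the trajectory. For a regularization parameter $\upsilon\ge0$, define $\check{\mathbf P}$ and $\widehat{\mathbf P}$ by

$$
\check p(s'|s,a):=\begin{cases}N(s,a,s')/N(s,a)&\text{if }N(s,a)>0,\\ 1/|\mathcal S|&\text{otherwise,}\end{cases}
\qquad
\widehat p(s'|s,a):=(1-\upsilon)\,\check p(s'|s,a)+\frac{\upsilon}{|\mathcal S|}.
$$

The algorithm `FMSS-SV` of Corso et al. (2026) solves PROJ and FMSS with $\widehat{\mathbf P}$ in place of $\mathbf P$.

## 4. Learning Setting

In this section, we bound the error of $\widehat{\mathbf P}$ (Section 4.1) and its effect on the learned policy (Section 4.2).

### 4.1. Sample Complexity Analysis

The mixing time enters only through the block length

$$
k:=1+t^b_{\rm mix}\big\lceil\log_4(2/\eta^b_{\min})\big\rceil .
$$

**Theorem 4.1** (Sample Complexity). *Suppose Assumptions 2.1 and 3.1 hold. Let $\varepsilon>0$, $\delta\in(0,1)$, and $\upsilon\le\varepsilon/(2\sqrt{|\mathcal S||\mathcal A|})$. If*

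$$
T\ge\frac{16\,k\,|\mathcal S|^2|\mathcal A|}{\eta^b_{\min}\,\xi\,\varepsilon^2}\,\ln\frac{2|\mathcal S|^2|\mathcal A|}{\delta},\tag{1}
$$

*then, with probability at least $1-\delta$, we have $\|\widehat{\mathbf P}-\mathbf P\|_2\le\|\widehat{\mathbf P}-\mathbf P\|_F\le2\varepsilon$.*

For the same estimator and hypotheses, Theorem 5.1 of Corso et al. (2026) gives the spectral-norm conclusion at length

$$
\widetilde O\left(\frac{(1+t^b_{\rm mix})|\mathcal S||\mathcal A|\ln(1/\delta)}{\eta^b_{\min}\,\xi\,\varepsilon^2}\Big(\ln(1/\delta)+|\mathcal S|\Big)\right),\tag{2}
$$

where $\widetilde O$ hides constants and logarithms of $|\mathcal S|$, $|\mathcal A|$, and $\eta^b_{\min}$. In this notation, the right-hand side of (1) is (2) with its last factor reduced to $|\mathcal S|$. Theorem 4.1 thus implies their theorem in full.

The proof treats the entries of $\mathbf P$ one at a time. Applying the same lemma to whole rows removes the remaining factor $|\mathcal S|$.

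**Proposition 4.2.** *Theorem 4.1 remains true when both occurrences of $|\mathcal S|^2$ in (1) are replaced by $|\mathcal S|$.*

As in (2), the mixing time multiplies $\varepsilon^{-2}$ in these bounds. The longer analysis of Wolfer & Kontorovich (2021) separates the two quantities and is sharper in that respect.

### 4.2. Error Propagation Analysis

Let $\mathbf K$ be the matrix with $(\mathbf K\mathbf x)(s)=\sum_ax(s,a)$, and let $\mathbf C:=\begin{pmatrix}\mathbf K\\ \mathbf P^\top\end{pmatrix}$. The *Hoffman constant* $H(\mathbf P)$ is the least number such that, for all $\mathbf x,\mathbf y\in\Delta(\mathcal S\times\mathcal A)$, some $\mathbf x'\in\Delta(\mathcal S\times\mathcal A)$ satisfies

$$
\mathbf C\mathbf x'=\mathbf C\mathbf x,\qquad\|\mathbf x'-\mathbf y\|_2\le H(\mathbf P)\,\|\mathbf C(\mathbf x-\mathbf y)\|_2 .\tag{3}
$$

It is finite (Hoffman, 1952; see Lemma C.1 for a proof). Following Corso et al. (2026), we set $\widetilde H:=\max\{H(\mathbf P),H(\widehat{\mathbf P})\}$.

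**Theorem 4.3** (Error Propagation). *Let $\mathbf P,\widehat{\mathbf P}$ satisfy Assumption 2.1. Let $\widetilde{\boldsymbol\eta}$ and $\widehat{\boldsymbol\eta}$ be realizable in $\mathbf P$ and $\widehat{\mathbf P}$, respectively (for instance, the outputs of* PROJ*). Let $\boldsymbol\pi^*$ solve* FMSS$(\widetilde{\boldsymbol\eta},\mathbf P)$ *and $\widehat{\boldsymbol\pi}^*$ solve* FMSS$(\widehat{\boldsymbol\eta},\widehat{\mathbf P})$. *Set $\epsilon_P:=\|\widehat{\mathbf P}-\mathbf P\|_2$ and $\epsilon_\eta:=\|\widehat{\boldsymbol\eta}-\widetilde{\boldsymbol\eta}\|_2$. Then*

$$
\big|\sigma_2(\mathbf P^{\boldsymbol\pi^*})-\sigma_2(\mathbf P^{\widehat{\boldsymbol\pi}^*})\big|
\le\frac{4\sqrt{|\mathcal S|}}{\widehat\eta_{\min}}\Big[\sqrt{|\mathcal A|}\,\widetilde H\big(\sqrt2\,\epsilon_\eta+\epsilon_P\big)+\big(2+\|\mathbf Z^{\widehat{\boldsymbol\pi}^*}\|_2\big)\epsilon_P\Big].\tag{4}
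$$

*In particular, the left-hand side is at most*

$$
5\|\mathbf Z^{\widehat{\boldsymbol\pi}^*}\|_2\sqrt{|\mathcal S|}\Big((\eta^{\widehat{\boldsymbol\pi}^*}_{\min})^{-1/2}+\sqrt{|\mathcal A|}\,\widetilde\eta_{\min}^{-3/2}\,\widehat\eta_{\min}^{-3/2}(1+\widetilde H)\Big)\big(2\sqrt{\epsilon_\eta}+\epsilon_P\big).\tag{5}
$$

Bound (5) is Theorem 5.4 of Corso et al. (2026). Their proof perturbs the square-root normalizations in the SLSV factor by factor, and converts distances between state-action distributions into distances between policies. We retain their use of Hoffman's constant and of the fundamental matrix. The two steps above become unnecessary once the SLSV is viewed as a function of the joint law of two consecutive states.

## 5. Conclusions

The sample complexity of `FMSS-SV` follows from the decay of one exponential weight, which handles frequently visited, rarely visited, and unvisited pairs together. Its error propagation bound follows from the continuity of the SLSV in the joint law of consecutive states. A natural next question is whether an equally short argument can separate the mixing time from $\varepsilon^{-2}$.

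## A. Sample Complexity of Transition Model Estimation

We first show that the weight decays (Appendix A.1). We then deduce Theorem 4.1 (Appendix A.2) and its optional refinement (Appendix A.3).

### A.1. Concentration Lemma

Fix a pair $(s,a)$, a function $f:\mathcal S\to[-1,1]$, and $u\in(0,\sqrt2]$. Let $I_t:=\mathbf 1\{(S_t,A_t)=(s,a)\}$ and

$$
W_t:=\exp\Big(u\sum_{j<t}I_j\big(f(S_{j+1})-\langle\mathbf p(\cdot|s,a),f\rangle-u\big)\Big).
$$

**Lemma A.1.** *Under Assumptions 2.1 and 3.1, for every initial distribution,*

$$
\mathbb E\,W_T\le\exp\big(-\eta^b_{\min}\,\xi\,u^2\lfloor T/k\rfloor/8\big).
$$

*Proof.* We begin with the standard contraction argument (cf. Levin & Peres, 2017, Chapter 4). Any two rows of $(\mathbf P^{\boldsymbol\pi^b})^{t^b_{\rm mix}}$ are within total variation $1/4$. This matrix therefore divides the oscillation (maximum minus minimum) of any function by at least $4$.

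By the choice of $k$, the function $s_0\mapsto\mathbb P(S_{k-1}=s\mid S_0=s_0)$ has oscillation at most $\eta^b_{\min}/2$. Its average under $\boldsymbol\eta^b$ is $\eta^b(s)\ge\eta^b_{\min}$, so it is everywhere at least $\eta^b_{\min}/2$. Hence

$$
\mathbb P(I_{k-1}=1)\ge\eta^b_{\min}\,\xi/2 .\tag{6}
$$

Next, Hoeffding's lemma and the inequality $e^{-x}\le1-x/2$ on $[0,1]$ give

$$
\mathbb E[W_{t+1}\mid S_0,A_0,\dots,S_t,A_t]\le W_t\,e^{-u^2I_t/2}\le W_t-\frac{u^2}{4}W_tI_t .\tag{7}
$$

At the first time $t$ with $I_t=1$, we have $W_t=1$. Thus $\sum_{t<k}W_tI_t\ge I_{k-1}$. Taking expectations in (7), summing over $t<k$, and using (6), we get

$$
\mathbb E\,W_k\le1-\frac{u^2}{4}\,\mathbb E\sum_{t<k}W_tI_t\le1-\frac{\eta^b_{\min}\,\xi\,u^2}{8}.\tag{8}
$$

This holds from every initial state. By the Markov property, the same bound applies to the conditional mean of $W_{(j+1)k}/W_{jk}$ given the trajectory up to $S_{jk}$. Multiply over the $\lfloor T/k\rfloor$ complete blocks and use $1-x\le e^{-x}$. By (7), the remaining steps cannot increase the mean. $\square$

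### A.2. Proof of Theorem 4.1

*Proof.* Let $u:=\varepsilon/(|\mathcal S|\sqrt{|\mathcal A|})$. We claim that, with probability at least $1-\delta$, every entry of $\check{\mathbf P}-\mathbf P$ has absolute value at most $u$. This is automatic if $u\ge1$, so assume $u<1$.

Let $n:=8\ln(2|\mathcal S|^2|\mathcal A|/\delta)/(\eta^b_{\min}\xi u^2)\ge1$. Condition (1) reads $T/k\ge2n$, so $\lfloor T/k\rfloor\ge n$. Markov's inequality and Lemma A.1 then give

$$
\mathbb P(W_T\ge1)\le\frac{\delta}{2|\mathcal S|^2|\mathcal A|}.
$$

By the definition of $\check{\mathbf P}$,

$$
W_T=\exp\Big(u\,N(s,a)\big(\langle\check{\mathbf p}(\cdot|s,a)-\mathbf p(\cdot|s,a),f\rangle-u\big)\Big).\tag{9}
$$

This identity also holds when $N(s,a)=0$, since both sides are then $1$. Consequently, $|\check p(s'|s,a)-p(s'|s,a)|>u$ forces $W_T\ge1$ for one of the two functions $f=\pm\mathbf 1\{\cdot=s'\}$. A union bound over $(s,a,s')$ and the sign proves the claim.

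Finally, regularization moves each row by at most $\sqrt2\,\upsilon$ in Euclidean norm. On the event of the claim,

$$
\|\widehat{\mathbf P}-\mathbf P\|_F\le\|\widehat{\mathbf P}-\check{\mathbf P}\|_F+\|\check{\mathbf P}-\mathbf P\|_F\le\upsilon\sqrt{2|\mathcal S||\mathcal A|}+u\,|\mathcal S|\sqrt{|\mathcal A|}\le2\varepsilon.\qquad\square
$$

### A.3. Proof of Proposition 4.2

Averaging exponential weights is known as the method of mixtures (see de la Peña et al., 2004). The use of $\cosh$ for dimension-free bounds is familiar from Pinelis (1994).

*Proof.* Let $u:=\varepsilon/\sqrt{|\mathcal S||\mathcal A|}$. By the last step of Appendix A.2, it suffices to show that each row error $\mathbf e:=\check{\mathbf p}(\cdot|s,a)-\mathbf p(\cdot|s,a)$ satisfies $\mathbb P(\|\mathbf e\|_2>u)\le\delta/(|\mathcal S||\mathcal A|)$. We may assume $u<\sqrt2$.

Write $N=N(s,a)$, and let $\overline W$ be the average of $W_T$ over $f\in\{-1,1\}^{\mathcal S}$. Then

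$$
\overline W=e^{-u^2N}\operatorname{avg}_f\cosh\big(uN\langle\mathbf e,f\rangle\big)\ge e^{-u^2N}\cosh\big(uN\|\mathbf e\|_2\big)\ge\tfrac12e^{uN(\|\mathbf e\|_2-u)} .
$$

The equality follows from (9) by pairing $f$ with $-f$. The first inequality is Jensen's, since $\operatorname{avg}_f\langle\mathbf e,f\rangle^2=\|\mathbf e\|_2^2$ and $\cosh\sqrt x=\sum_jx^j/(2j)!$ is convex for $x\ge0$.

Thus $\mathbb P(\|\mathbf e\|_2>u)\le2\,\mathbb E\,\overline W$. With the assumed bound on $T$, Lemma A.1 gives $\mathbb E\,\overline W\le\delta/(2|\mathcal S||\mathcal A|)$, exactly as in Appendix A.2. $\square$

## B. Error Propagation

We express the SLSV through a joint law (Appendix B.1), show that it is Lipschitz in that law (Appendix B.2), and deduce Theorem 4.3 (Appendix B.3).

### B.1. Preliminaries

Let $(X,Y)\sim Q\in\Delta(\mathcal S\times\mathcal S)$, where both marginals of $Q$ equal some $\boldsymbol\eta>0$. The *maximal correlation* (Rényi, 1959) is

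$$
\rho(Q):=\max\big\{\mathbb E[f(X)g(Y)]:\ \mathbb Ef(X)=\mathbb Eg(Y)=0,\ \mathbb Ef(X)^2=\mathbb Eg(Y)^2=1\big\}\in[0,1].
$$

For $\mathbf x\in\Delta(\mathcal S\times\mathcal A)$, let $Q_{\mathbf x}(s,s'):=\sum_ax(s,a)p(s'|s,a)$, and define $\widehat Q_{\mathbf x}$ likewise from $\widehat{\mathbf P}$.

Suppose $x(s,a)=\eta^{\boldsymbol\pi}(s)\pi(a|s)$. Under $Q_{\mathbf x}$, the expectation $\mathbb E[f(X)g(Y)]$ is the $\ell^2(\boldsymbol\eta^{\boldsymbol\pi})$ inner product of $f$ and $\mathbf P^{\boldsymbol\pi}g$. Since $\mathbf P^{\boldsymbol\pi}$ preserves the mean-zero functions,

$$
\rho(Q_{\mathbf x})=\sigma_2(\mathbf P^{\boldsymbol\pi}).\tag{10}
$$

### B.2. General Perturbation Bound

The next lemma tests one law with the optimal functions of the other. This idea appears in Yu et al. (2016, Lemma 3), whose bound is stated in terms of the smallest positive joint probability.

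**Lemma B.1.** *Let $Q,Q'$ be as above, with marginals $\boldsymbol\eta,\boldsymbol\eta'>0$. Then $|\rho(Q)-\rho(Q')|\le4\|Q-Q'\|_1/\eta_{\min}$.*

*Proof.* Primes refer to $Q'$. Set $D:=\|Q-Q'\|_1$ and $\kappa:=2D/\eta_{\min}$. Let $F=f(X)$ and $G=g(Y)$ attain $\rho=\rho(Q)$. Their normalization gives $|F|,|G|\le\eta_{\min}^{-1/2}$.

The variables $(F-G)^2$, $(F-\mathbb E'F)^2$, and $(G-\mathbb E'G)^2$ thus take values in $[0,4/\eta_{\min}]$. For each of them, the means under $Q$ and $Q'$ differ by at most $\kappa$. In particular, $\operatorname{Var}'F$ and $\operatorname{Var}'G$ are at least $1-\kappa$, and

$$
2(1-\rho')(1-\kappa)\le(1-\rho')(\operatorname{Var}'F+\operatorname{Var}'G)\le\mathbb E'(F-G)^2\le2(1-\rho)+\kappa ,
$$

where the middle step uses $2\operatorname{Cov}'(F,G)\le\rho'(\operatorname{Var}'F+\operatorname{Var}'G)$.

Rearranging gives $\rho-\rho'\le3\kappa/2$, that is, $\eta_{\min}(\rho-\rho')\le3D$. This settles the case $\rho\ge\rho'$. Otherwise, symmetry gives $\eta'_{\min}(\rho'-\rho)\le3D$. Since $\eta_{\min}\le\eta'_{\min}+D$ and $0<\rho'-\rho\le1$, we obtain $\eta_{\min}(\rho'-\rho)\le4D$. $\square$

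### B.3. Proof of Theorem 4.3

*Proof.* The feasible policies of the two FMSS problems correspond, through $x(s,a)=\widetilde\eta(s)\pi(a|s)$ and $y(s,a)=\widehat\eta(s)\pi(a|s)$, to the nonempty polytopes

$$
\mathcal X:=\{\mathbf x\ge0:\mathbf K\mathbf x=\mathbf P^\top\mathbf x=\widetilde{\boldsymbol\eta}\},\qquad
\widehat{\mathcal X}:=\{\mathbf y\ge0:\mathbf K\mathbf y=\widehat{\mathbf P}^\top\mathbf y=\widehat{\boldsymbol\eta}\}.
$$

Let $\mathbf y\in\widehat{\mathcal X}$, and let $\mathbf x$ be the steady-state state-action distribution of any policy in $\mathbf P$. Every row of $\widehat{\mathbf P}-\mathbf P$ has $\ell^1$ norm at most $\sqrt{|\mathcal S|}\,\epsilon_P$, so Lemma B.1 gives

$$
|\rho(Q_{\mathbf x})-\rho(\widehat Q_{\mathbf y})|\le\frac{4}{\widehat\eta_{\min}}\Big(\|\mathbf x-\mathbf y\|_1+\sqrt{|\mathcal S|}\,\epsilon_P\Big).\tag{11}
$$

*Comparing the optimal values.* For $\mathbf x\in\mathcal X$ and $\mathbf y\in\widehat{\mathcal X}$, since $\|\mathbf y\|_2\le1$,

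$$
\|\mathbf C(\mathbf y-\mathbf x)\|_2=\left\|\begin{pmatrix}\widehat{\boldsymbol\eta}-\widetilde{\boldsymbol\eta}\\ \widehat{\boldsymbol\eta}-\widetilde{\boldsymbol\eta}+(\mathbf P-\widehat{\mathbf P})^\top\mathbf y\end{pmatrix}\right\|_2\le\sqrt2\,\epsilon_\eta+\epsilon_P .
$$

By (3), every point of $\widehat{\mathcal X}$ is within $\ell^1$ distance $r:=\sqrt{|\mathcal S||\mathcal A|}\,\widetilde H(\sqrt2\,\epsilon_\eta+\epsilon_P)$ of $\mathcal X$. The same holds with the two sets exchanged. Apply (11) to each minimizer and a nearby point of the other set. In view of (10), this yields

$$
\big|\sigma_2(\mathbf P^{\boldsymbol\pi^*})-\sigma_2(\widehat{\mathbf P}^{\widehat{\boldsymbol\pi}^*})\big|\le\frac{4}{\widehat\eta_{\min}}\Big(r+\sqrt{|\mathcal S|}\,\epsilon_P\Big).\tag{12}
$$

*Deploying the learned policy.* Write $\boldsymbol\pi=\widehat{\boldsymbol\pi}^*$, and take $x(s,a)=\eta^{\boldsymbol\pi}(s)\pi(a|s)$ and $y(s,a)=\widehat\eta(s)\pi(a|s)$. The two invariance equations give the identity of Schweitzer (1968):

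$$
(\widehat{\boldsymbol\eta}-\boldsymbol\eta^{\boldsymbol\pi})^\top(\mathbf Z^{\boldsymbol\pi})^{-1}=\widehat{\boldsymbol\eta}^\top(\mathbf I-\mathbf P^{\boldsymbol\pi})=\mathbf y^\top(\widehat{\mathbf P}-\mathbf P).
$$

Hence $\|\mathbf x-\mathbf y\|_1=\|\boldsymbol\eta^{\boldsymbol\pi}-\widehat{\boldsymbol\eta}\|_1\le\sqrt{|\mathcal S|}\,\|\mathbf Z^{\boldsymbol\pi}\|_2\,\epsilon_P$, and (11) gives

$$
\big|\sigma_2(\widehat{\mathbf P}^{\boldsymbol\pi})-\sigma_2(\mathbf P^{\boldsymbol\pi})\big|\le\frac{4\sqrt{|\mathcal S|}}{\widehat\eta_{\min}}\big(1+\|\mathbf Z^{\boldsymbol\pi}\|_2\big)\epsilon_P .\tag{13}
$$

Adding (12) and (13) proves (4).

*Recovering (5).* We have $\|\mathbf Z^{\boldsymbol\pi}\|_2\ge1$ because $\mathbf Z^{\boldsymbol\pi}\mathbf 1=\mathbf 1$. Also, $\sqrt2\,\epsilon_\eta\le2\sqrt{\epsilon_\eta}$ because $\epsilon_\eta\le2$. The bracket in (4) is therefore at most

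$$
3\|\mathbf Z^{\boldsymbol\pi}\|_2\sqrt{|\mathcal A|}\,(1+\widetilde H)\big(2\sqrt{\epsilon_\eta}+\epsilon_P\big).
$$

Finally, $\widetilde\eta_{\min},\widehat\eta_{\min}\le1/2$ implies $12/\widehat\eta_{\min}\le5\,\widetilde\eta_{\min}^{-3/2}\,\widehat\eta_{\min}^{-3/2}$, and (5) follows. $\square$

## C. Auxiliary Lemmas

For completeness, we include a standard sign-pattern proof that the constant in (3) is finite. It is not used for Theorem 4.1.

**Lemma C.1** (Hoffman, 1952). *For every transition model $\mathbf P$, we have $H(\mathbf P)<\infty$.*

*Proof.* Given $\mathbf x$ and $\mathbf y$, consider the vectors $\mathbf w$ that lie coordinatewise between $\mathbf 0$ and $\mathbf x-\mathbf y$ and satisfy $\mathbf C\mathbf w=\mathbf C(\mathbf x-\mathbf y)$. Choose one of least $\ell^1$ norm. Then $\mathbf x':=\mathbf y+\mathbf w$ is nonnegative and satisfies $\mathbf C\mathbf x'=\mathbf C\mathbf x$, so it is a distribution.

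Let $\mathcal K$ be the closed cone of vectors $\mathbf h$ that vanish wherever $\mathbf w$ does and satisfy $h_iw_i\ge0$ for all $i$. No nonzero $\mathbf h\in\mathcal K$ has $\mathbf C\mathbf h=\mathbf 0$, since subtracting a small multiple of it from $\mathbf w$ would contradict minimality.

By compactness of the unit sphere in $\mathcal K$, there is $H_{\mathcal K}<\infty$ with $\|\mathbf h\|_2\le H_{\mathcal K}\|\mathbf C\mathbf h\|_2$ for all $\mathbf h\in\mathcal K$, including $\mathbf h=\mathbf w$. The cone depends only on the sign pattern of $\mathbf w$, so only finitely many cones occur. The largest of their constants satisfies (3). $\square$
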